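\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\re}{{\rm Re}\,}

\title{Minimax estimation for the telegraph process with random velocities observed at an arbitrary time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on the line with a velocity which is drawn anew from an unknown density $f$ at the events of a Poisson process of rate $\lambda$. Its position is recorded at the times $i\Delta$, $i=0,\ldots,n$. We determine the minimax pointwise risk for $f$ over a H\"older class of order $s$, up to constants, simultaneously for all values of $n$ and of $a=\lambda\Delta$. The risk has a phase transition at $a=\frac12\log n$. Below this point the data are worth $n(1-e^{-a})e^{-2a}$ direct observations of the velocity. Above it the rate is $\{\log(2+a/\log n)/\log n\}^s$, and consistent estimation remains possible exactly as long as $a=n^{o(1)}$. Two explicit estimators attain these rates. The lower bound rests on a contour integral for the transition law. For the standard and geometric telegraph processes we show that the speed and the rate can be separated up to $a\approx\sqrt n$ and not beyond.
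\\\\
\noindent{\bf key words:} telegraph process, random velocities, discrete observations, minimax rates, phase transition.
\end{abstract}

\section{Introduction}
Motions with finite velocity are used in place of diffusions when a particle, an organism or a price keeps its course for a while. The simplest one is the telegraph process of Goldstein (1951) and Kac (1974), whose velocity has two values. In the version with random velocities (Stadje and Zacks, 2004) the position is
\begin{equation}\label{model}
X(t)=\int_0^tV(t')\,dt',\qquad t>0,
\end{equation}
where $V$ is constant between consecutive events of a Poisson process of rate $\lambda$. We call these intervals \emph{runs}. The velocities of different runs are independent with a common law $\nu$. Two-point laws give the standard telegraph process and the logarithm of the geometric telegraph process of Di Crescenzo and Pellerey (2002). In physics, \eqref{model} is known as a run-and-tumble particle (see e.g. Mori {\it et al}, 2021).

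Inference from the positions $X(i\Delta)$, $i=0,\ldots,n$, was initiated by De Gregorio and Iacus (2006). They estimate $\lambda$ for the two-valued process as $\Delta\to0$. In that regime the velocity can be read off the data, and their simulations show how the estimates deteriorate when more events are hidden between two observations. Efficient estimators of $\lambda$, still for $\Delta\to0$, were given by Iacus and Yoshida (2006) and, in the plane, by De Gregorio (2007). The effect of the sampling step on the fitting of velocity-jump models has been studied by computational and approximate methods (Harrison and Baker, 2017; Ceccarelli {\it et al}, 2024; Blackwell, 2025).

Behind these works lies the question of how much of the hidden motion can be recovered at a given sampling step. We answer it for the model \eqref{model}, when $\nu$ has an unknown density $f$ of smoothness $s$. Let $a=\lambda\Delta$ be the mean number of events between two observations, and put
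\begin{equation}\label{NK}
N=n(1-e^{-a})e^{-2a},\qquad K=\frac{\min(a,\log n)}{\log(2+a/\log n)} .
\end{equation}
We prove that the minimax risk is of order $(1+N^{1/(2s+1)}+K)^{-s}$, with no restriction linking $n$ and $a$.

About $ne^{-a}$ sampling intervals contain no event, and each of them displays an exact draw from $f$. One might therefore expect a transition at $a=\log n$. It occurs at half this value, because such an increment is lost among the others unless the next one repeats it. The main part of the work is to show that no procedure can do better. Beyond the transition the data still determine about $K$ moments of $f$.

To our knowledge, neither upper nor lower bounds were available for this problem. The closest results concern compound Poisson processes. Duval and Hoffmann (2011) treat a parametric model on all time scales. For the jump density, Duval and Kappus (2018) give upper bounds for steps up to $\frac14\log(n\Delta)$, and Duval (2014) shows that estimation is impossible when the step grows as a power. In those models the increments are independent and the L\'evy--Khintchine formula can be inverted. Here the increments are dependent, they are not Markovian, and their joint law has singular components.

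Section \ref{sec2} contains the main theorem, the transition law and the two estimators. Section \ref{sec3} proves the lower bound. Section \ref{sec4} returns to the standard and geometric telegraph processes, with unknown speed.

\section{The scheme of observation and the rates}\label{sec2}
We assume that $\nu$ is carried by $[-1,1]$ and that $n\ge3$. The data are the mean velocities
$$
Y_i=\frac{X(i\Delta)-X((i-1)\Delta)}{\Delta},\qquad i=1,\ldots,n .
$$
Their law depends only on $a$ and $\nu$, so we take $\Delta=1$ and $\lambda=a$. We define $V$ on the whole time axis. It is a stationary reversible Markov process with transition operator $e^{-at}I+(1-e^{-at})\Pi$, where $\Pi g=\int g\,d\nu$.

Let $s>0$ and let $\ell$ be the largest integer smaller than $s$. We denote by $\mathcal F$ the set of probability densities on $\mathbb R$ which vanish outside $[-1,1]$ and satisfy
$$
|f^{(j)}|\le L\quad(0\le j\le\ell),\qquad |f^{(\ell)}(x)-f^{(\ell)}(x')|\le L|x-x'|^{s-\ell}.
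$$
We fix an even $C^\infty$ density $f_0$ which is positive exactly on $(-1,1)$, and we take $L$ so large that $f_0$ satisfies these bounds with a constant smaller than $L$. The letters $c,C$ denote positive constants which depend only on $s$, $L$ and $f_0$ and may change from line to line. The minimax risk is
$$
R(n,a)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_x\ \E_f|\hat f(x)-f(x)|,
$$
where the infimum is over all estimators based on $Y_1,\ldots,Y_n$.

\begin{theorem}\label{main}
For all $n\ge3$ and $a>0$, with $N$ and $K$ as in \eqref{NK},
\begin{equation}\label{rate}
c\,\kappa^{-s}\le R(n,a)\le C\kappa^{-s},\qquad \kappa=1+N^{1/(2s+1)}+K .
\end{equation}
In particular, as $n\to\infty$, $R(n,a_n)\to0$ if and only if $na_n\to\infty$ and $\log(1+a_n)=o(\log n)$.
\end{theorem}
The upper bound is proved in this section and the lower bound in the next one. The main regimes are listed below, with $T=n\Delta$.
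\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
mean number of hidden events & order of the minimax risk\\
\hline
$1/n\le a\le1$ & $(\lambda T)^{-s/(2s+1)}$\\
$a=\beta\log n$, \ $0<\beta<1/2$ & $n^{-(1-2\beta)s/(2s+1)}$\\
$a=\beta\log n$, \ $\beta\ge1/2$ & $(\log n)^{-s}$\\
$a=(\log n)^\beta$, \ $\beta>1$ & $(\log\log n/\log n)^{s}$\\
$a=n^\beta$, \ $\beta>0$ & $1$\\
\hline
\end{tabular}
\end{center}
We control the dependence between increments by two facts, valid for every $\nu$. The second uses the exchangeability argument familiar from the maximal correlation of partial sums (see Dembo {\it et al}, 2001).

\begin{lemma}\label{dep}
Let $a\ge1$.

(i) If $F$ is a square integrable function of the path of $V$ on an interval of length at most $5$, and $F_i$ is its shift by $i$, then $\Var\sum_{i=1}^nF_i\le Cn\Var F$.

(ii) If $g\in L^2(\nu)$ and $\int g\,d\nu=0$, then
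$$
\E\big|\E[g(V(1))\mid V(0),Y_1]\big|^2\le\frac2a\int|g|^2d\nu .
$$
The same holds with $V(0)$ and $V(1)$ interchanged.
\end{lemma}
\textbf{Proof.} By the form of the transition operator, functions of the path on two intervals at distance $t$ have correlation at most $e^{-at}$ in modulus. This gives (i).

For (ii), condition also on the number $m$ of events in $(0,1)$. If $m\ge1$, the $m$ new velocities, paired with the times spent at them in $(0,1)$, are exchangeable, and $Y_1$ is a symmetric function of these pairs. Hence $g(V(1))$ can be replaced by the average of $g$ over $m$ independent velocities. The left side is thus at most $\E[1/\max(m,1)]\int|g|^2d\nu$, and $\E[1/\max(m,1)]\le2\E[1/(m+1)]\le2/a$. The last assertion follows from reversibility.
\hfill$\square$

\subsection{The transition law}
Let $\nu$ have density $f$. Throughout, $z=y+i\tau$ with $y,\tau$ real, and
$$
G(z)=\int\frac{f(v)\,dv}{z-v},\qquad \Phi(z)=e^{a(i\tau G(z)-1)},\qquad Q_y(\theta)=\int\frac{f(v)\,dv}{1-\theta(v-y)} .
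$$
The law of $X(t)$ was obtained by Stadje and Zacks (2004). We need the following form, which keeps track of the two end velocities. It plays the role that the Bessel density of Orsingher (1990) plays for the two-valued process.

\begin{theorem}\label{trans}
Given $V(0)=u$, the pair $(Y_1,V(1))$ has the law
$$
e^{-a}\delta_{(u,u)}+r(y|u,v)\,dy\,f(v)\,dv,
$$
where, for $y\ne u,v$,
\begin{align}
r(y|u,v)&=\frac a{2\pi}\int_{\mathbb R}\frac{e^{a(Q_y(ib)-1)}}{(1-ib(u-y))(1-ib(v-y))}\,db\label{r1}\\
&=-\frac a{2\pi}\int_{\mathbb R}\frac{\Phi(z)}{(z-u)(z-v)}\,d\tau .\label{r2}
\end{align}
\end{theorem}
\textbf{Proof.} The atom corresponds to the absence of events. Condition on $m\ge1$ events and on the velocities $v_0=u,v_1,\ldots,v_m=v$. Then $Y_1$ can be written as $\sum_j\xi_jv_j/\Sigma$, where the $\xi_j$ are independent standard exponential variables and $\Sigma=\sum_j\xi_j$ is independent of $Y_1$. The density $p$ of $Y_1$ is a B-spline, bounded and continuous outside the knots $v_j$ (Curry and Schoenberg, 1966).

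Let $y$ be different from the knots. The variable $\sum_j\xi_j(v_j-y)=\Sigma(Y_1-y)$ has the continuous density $x\mapsto\E[\Sigma^{-1}p(y+x/\Sigma)]$, which equals $p(y)/m$ at $x=0$. By Fourier inversion,
$$
p(y)=\frac m{2\pi}\int_{\mathbb R}\prod_{j=0}^m\frac1{1-ib(v_j-y)}\,db .
$$
All factors have modulus at most one, and the product of the first and the last is integrable. We average over $v_1,\ldots,v_{m-1}$, multiply by $e^{-a}a^m/m!$ and sum over $m$. This gives \eqref{r1}. The substitution $ib=1/(i\tau)$ turns $Q_y(ib)$ into $i\tau G(z)$ and gives \eqref{r2}.
\hfill$\square$

\medskip
The function $r$ is symmetric in $u$ and $v$. We use the same two formulas to define it for complex $v$ with $\re v\neq y$.

\subsection{An estimator based on repeated increments}
Fix a smooth even function $\chi$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Let $\mathcal K$ be the kernel with Fourier transform $\chi$, and let $\mathcal K_k(x)=k\mathcal K(kx)$. All moments of $\mathcal K$ of positive order vanish, so Taylor's formula gives
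\begin{equation}\label{bias}
\sup_x|\mathcal K_k*f(x)-f(x)|\le Ck^{-s},\qquad f\in\mathcal F .
\end{equation}
Equal consecutive increments reveal a velocity, a fact also used by Blackwell (2025). Let $M$ be the number of indices $i\in\{2,\ldots,n-1\}$ for which $Y_{i-1}\ne Y_i=Y_{i+1}$. We set
$$
\hat f(x)=\frac1M\sum_{i:\,Y_{i-1}\ne Y_i=Y_{i+1}}\mathcal K_k(x-Y_i),\qquad k=M^{1/(2s+1)},
$$
and $\hat f=0$ if $M=0$.

\begin{theorem}\label{ties}
For all $f\in\mathcal F$ and all $x$, $\E|\hat f(x)-f(x)|\le CN^{-s/(2s+1)}$.
\end{theorem}
\textbf{Proof.} Since $\nu$ has a density, almost surely $Y_i=Y_{i+1}$ if and only if there is no event in $(i-1,i+1)$. Hence $i$ is selected if and only if there is an event in $(i-2,i-1)$ and none in $(i-1,i+1)$. This has probability $N/n$, and different selected indices belong to different runs.

Given the Poisson process, the selected values are therefore independent with density $f$. By \eqref{bias} and the variance bound $Ck/M$, the conditional risk is at most $C(1+M)^{-s/(2s+1)}$. Using only $i=2,5,8,\ldots$, we see that $M$ dominates a binomial variable with parameters $\lfloor n/3\rfloor$ and $N/n$. Thus $\E(1+M)^{-1}\le3/N$, and Jensen's inequality concludes the proof.
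\hfill$\square$

\subsection{A cumulant estimator}
For large $a$ there are no repetitions, and we estimate the moments $m_j=\int v^jd\nu$ instead. For complex $w$ put
$$
\varphi_1(w)=\E e^{awY_1},\qquad\varphi_2(w)=\E e^{aw(Y_1+Y_2)} .
$$
We write $[w^j]$ for the coefficient of $w^j$ in a power series.

\begin{lemma}\label{mgf}
There are an absolute constant $w_1>0$ and analytic functions $A,\Lambda$, depending only on $\nu$, such that for $|w|\le w_1$ and $l=1,2$
$$
\varphi_l(w)=A(w)e^{al\Lambda(w)}\big(1+O(e^{-a/2})\big),
$$
with $|A(w)-1|\le\frac12$, $|\Lambda(w)|\le|w|$ and $\Lambda(w)=m_1w+O(|w|^2)$. The implied constants are absolute. Moreover,
\begin{equation}\label{lagr}
m_j=\frac1{j+1}[w^j]\,(1+\Lambda(w))^{j+1}.
\end{equation}
\end{lemma}
\textbf{Proof.} By the Feynman--Kac formula, $\varphi_l(w)=\int e^{al(\Pi-I+wv)}1\,d\nu$, where $v$ acts on $L^2(\nu)$ by multiplication. The operator $\Pi-I$ is self-adjoint, its spectrum lies in $\{0,-1\}$, and $0$ is simple. For $|w|\le\frac18$ the perturbed spectrum is within distance $|w|$ of these points. On the circles of radius $\frac14$ around them the resolvent has norm at most $8$.

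We write the exponential as a Cauchy integral over the two circles. The first encloses one simple eigenvalue $\Lambda(w)$ and contributes $A(w)e^{al\Lambda(w)}$, where $|A|\le2$ and $A(0)=1$. The second contributes $O(e^{-3al/4})$. The eigenvalue equation is
\begin{equation}\label{disp}
\int\frac{\nu(dv)}{1+\Lambda(w)-wv}=1 .
\end{equation}
With $\zeta=w/(1+\Lambda(w))$ it reads $w=\sum_jm_j\zeta^{j+1}$, so \eqref{lagr} is Lagrange's inversion formula. In particular $\Lambda'(0)=m_1$. Cauchy's estimates give the remaining bounds.
\hfill$\square$

\medskip
Equation \eqref{disp} is known in kinetic theory (Bouin and Calvez, 2012). It says that $\Lambda(w)/w$ is the $R$-transform of Voiculescu (1986), so the coefficients of $\Lambda$ are the free cumulants of $\nu$.

Let $\hat\varphi_1$ and $\hat\varphi_2$ be the averages of $e^{awY_i}$ and $e^{aw(Y_i+Y_{i+1})}$ over $1\le i<n$. Near $w=0$ put $\hat\Lambda=a^{-1}\log(\hat\varphi_2/\hat\varphi_1)$. Its coefficients are multiples of differences of sample cumulants. Define $\hat m_j$ by \eqref{lagr} with $\hat\Lambda$ in place of $\Lambda$. For an integer $J\ge1$ and $k=J/8$, let $\tilde f(x)$ be the point of $[0,L]$ closest to
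$$
\frac1{2\pi}\int e^{-ibx}\chi(b/k)\sum_{j=0}^J\hat m_j\frac{(ib)^j}{j!}\,db .
$$
For $J=0$ let $\tilde f=0$.

\begin{theorem}\label{cum}
Let $a\ge\frac14\log n$ and $J=\lfloor c_*K\rfloor$, where $c_*$ is a small constant. Then $\E|\tilde f(x)-f(x)|\le CK^{-s}$ for all $f\in\mathcal F$ and all $x$.
\end{theorem}
\textbf{Proof.} The error is at most $L$, and $K\le2\log n$. We may therefore assume that $n$ is large and $J\ge1$. Let $w_0=c_0\sqrt{\log n/a}$, with $c_0$ so small that $4w_0\le w_1$. For $|w|=2w_0$, Lemmas \ref{dep}(i) and \ref{mgf} give
$$
\E\Big|\frac{\hat\varphi_l(w)}{\varphi_l(w)}-1\Big|^2\le\frac Cn\,\frac{\varphi_l(2\re w)}{|\varphi_l(w)|^2}\le\frac Cn\,e^{Caw_0^2}\le Cn^{-3/4},
$$
after a further reduction of $c_0$. By Cauchy's formula the same bound holds with the supremum over $|w|\le w_0$ inside the expectation. Outside an event of probability $Cn^{-1/2}$, we thus have on this disc
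$$
\hat\varphi_2/\hat\varphi_1=e^{a\Lambda}\big(1+O(n^{-1/8})\big),
$$
because $e^{-a/2}\le n^{-1/8}$. Then $\hat\Lambda$ is analytic on the disc and
\begin{equation}\label{Lerr}
|\hat\Lambda(w)-\Lambda(w)|\le Cn^{-1/8},\qquad|w|\le w_0 .
\end{equation}
By \eqref{lagr} and Cauchy's estimate, $|\hat m_j-m_j|\le Cn^{-1/8}(2/w_0)^j$. For $|b|\le k$, the characteristic function of $f$ differs from its Taylor polynomial of degree $J$ by at most $k^{J+1}/(J+1)!\le e^{-J}$. Together with \eqref{bias} this gives
$$
|\tilde f(x)-f(x)|\le C\big\{k^{-s}+ke^{-J}+ke^kn^{-1/8}(2/w_0)^J\big\}.
$$
Since $\log(2/w_0)\le C\log(2+a/\log n)$, the last term is $O(n^{-1/16})$ when $c_*$ is small. All the terms, and the probability of the exceptional event, are $O(K^{-s})$.
\hfill$\square$

\medskip
If $a\le1$ then $K\le C$, and if $1\le a\le\frac14\log n$ then $N\ge\sqrt n/2$. In both cases $K\le C(1+N^{1/(2s+1)})$. Theorems \ref{ties} and \ref{cum}, with the trivial bound $R\le L$, therefore prove the upper bound in \eqref{rate}.

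The estimator $\hat f$ does not use $\lambda$. For $\tilde f$ it is enough to know $\lambda$ up to a factor two, in order to choose $J$. Indeed, the variance and the first autocovariance of the $Y_i$ are
\begin{equation}\label{cov}
\Gamma_0=\frac{2(a-1+e^{-a})}{a^2}\Var V(0),\qquad\Gamma_1=\frac{(1-e^{-a})^2}{a^2}\Var V(0).
\end{equation}
Let $\hat a=1+\hat\Gamma_0/(2\hat\Gamma_1)$, where $\hat\Gamma_0,\hat\Gamma_1$ are the sample versions. We may assume $a\le n^{1/16}$, since otherwise $K\le C$. The bound $f\le L$ implies $\Var V(0)\ge c$. Lemma \ref{dep}(i) and Chebyshev's inequality then give $\hat a/a=1+O(n^{-1/8})$ outside an event of probability $Cn^{-1/2}$. Using $\hat a$ instead of $a$ replaces $\hat\Lambda(w)$ by $(a/\hat a)\hat\Lambda(\hat aw/a)$. This preserves \eqref{Lerr} on the disc of radius $w_0/2$, and the rest of the proof is unchanged.

\section{Optimality of the estimators}\label{sec3}
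We compare $f_0$ with a perturbed density and bound the Fisher information of the whole sample along the segment which joins them. By \eqref{r2}, a perturbation acts on $r$ only through its Cauchy transform. We therefore choose this transform first.

\subsection{The alternatives}
Let $k\ge2s+8$ be a multiple of $4$. For $z\notin[-\frac12,\frac12]$ let $\zeta$ be the solution of $4z=\zeta+1/\zeta$ with $|\zeta|<1$, and put
$$
H(z)=\zeta^{k+1}\Big(\frac{1-\zeta^2}2\Big)^k\,\frac1k\sum_{j=0}^{k-1}(-\zeta^2)^j,\qquad\omega(y)=\frac{e^{-ky^2/32}}{1+k|y|} .
$$

\begin{lemma}\label{pert}
We have $H(z)=\int h(v)(z-v)^{-1}dv$ for a real function $h$ supported in $[-\frac12,\frac12]$. Its moments of order less than $k$ vanish, $h(0)=1/\pi$, and $|h^{(j)}|\le Ck^j$ for $j\le\ell+1$. For $|y|\le1$,
\begin{equation}\label{Hb}
|H(y+i\tau)|\le C(1+|\tau|)^{-k}\omega(y),\qquad|h(y)|\le C\omega(y).
\end{equation}
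\end{lemma}
\textbf{Proof.} The function $H$ is analytic outside the segment, continuous up to each side of it, and $O(|z|^{-k-1})$ at infinity. It is therefore the Cauchy transform of $h(x)=-\pi^{-1}{\rm Im}\,H(x+i0)$, and the stated moments vanish. For $x=\frac12\cos\phi$, $0<\phi<\pi$, the boundary value of $\zeta$ is $e^{-i\phi}$. Hence
$$
h(x)=\frac{\sin^k\phi}{\pi k}\sum_{j=0}^{k-1}(-1)^j\sin\big((2k+2j+1)\phi\big),
$$
and $h(0)=1/\pi$. If $P$ is a trigonometric polynomial, differentiation in $x$ turns $P\sin^p\phi$ into $-2(pP\cos\phi+P'\sin\phi)\sin^{p-2}\phi$. The degrees involved are $O(k)$, so Bernstein's inequality bounds the derivatives. They vanish at $\pm\frac12$.

From $4|\tau|\le|\zeta|^{-1}-|\zeta|$ we get $|\zeta|\le(1+2|\tau|)^{-1}$. For $|\tau|\ge1$ this already gives $|H|\le(2/3)^k(1+|\tau|)^{-k}$, which implies \eqref{Hb}. For $|\tau|\le1$ we have $|\zeta|\ge1/7$, so $|1+\zeta^2|=4|z\zeta|\ge|y|/2$. By the parallelogram law, $|(1-\zeta^2)/2|^2\le1-y^2/16$. The normalized geometric sum has modulus at most $\min(1,4/(k|y|))$. This proves the bound for $H$, and the bound for $h$ follows by letting $\tau\to0$.
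\hfill$\square$

\medskip
There is a constant $\varepsilon_0>0$ such that the functions
$$
f=f_\gamma=f_0+\gamma h,\qquad0\le\gamma\le\varepsilon_0k^{-s},
$$
belong to $\mathcal F$, have mean zero, and are at least $c$ on $[-\frac12,\frac12]$. In the rest of this section $f$ is one of them. All bounds are uniform in $k$ and $\gamma$, and all increments range over $[-1,1]$.

\subsection{Bounds on the transition density}
The H\"older continuity of $f$ gives $|G|\le C$, as one sees by subtracting $f(y)$ on the interval $|v-y|\le2$. Moreover,
$$
\re\big(i\tau G(z)\big)=\int\frac{\tau^2f(v)\,dv}{\tau^2+(v-y)^2}
$$
is nonnegative, at most $\pi L|\tau|$, and at most $1-c/(1+\tau^2)$. Therefore
\begin{equation}\label{Phib}
|\Phi(z)|\le\min\big\{e^{-a}(1+|\tau|)^{Ca},\ e^{-ca/(1+\tau^2)}\big\}.
\end{equation}
For distinct complex $u,v$ we also have
\begin{equation}\label{Db}
\int_{\mathbb R}D(y)^2dy\le\frac C{|u-v|},\qquad\text{where}\quad D(y)=\int_{\mathbb R}\frac{d\tau}{|z-u||z-v|}.
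\end{equation}
Indeed, by scaling we may take $|u-v|=1$. The integrand of $D$ is then at most the sum over $w\in\{u,v\}$ of $3/(|z-w|(1+|z-w|))$. The integral of such a term in $\tau$ is at most $C\log(1+1/|y-\re w|)$, which is square integrable in $y$.

Put $\bar r(y|u)=\int r(y|u,v)f(v)\,dv$, and note that $\int\bar r(y|u)\,dy\le1$.

\begin{lemma}\label{kern}
There are constants $\eta\in(0,\frac14]$ and $a_0\ge1$ such that, for $a\ge a_0$ and $u\in[-1,1]$,
\begin{equation}\label{low}
r(y|u,v)\ge c\,e^{-Cay^2}\qquad(|y|\le\eta,\ v\in[-1,1],\ y\neq u,v),
\end{equation}
\begin{equation}\label{chi}
\int_{-1}^1\frac{|r(y|u,v)|^2}{\bar r(y|u)}\,dy\le C\Big(1+\frac1{a|u-v|}\Big)\qquad(v\in\mathbb C,\ |v|\le\eta/2).
\end{equation}
\end{lemma}
\textbf{Proof.} Suppose first that $|y|\le\eta$, and let $v$ be complex with $|v|\le1$. Write $r=r_1+r_2$, where $r_1$ is the part $|b|\le\frac18$ of \eqref{r1} and $r_2$ is the part $|\tau|<8$ of \eqref{r2}. For real $\theta$ and $b$ in $[-\frac18,\frac18]$,
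$$
c\le Q_y''(\theta)\le C,\qquad\re Q_y(\theta+ib)\le Q_y(\theta)-cb^2 .
$$
The second bound follows from $\re(x-ix')^{-1}=x^{-1}-x'^2/(x(x^2+x'^2))$.

We have $Q_y(0)=1$ and $Q_y'(0)=-y$. For small $\eta$, the function $Q_y$ thus has a real minimum point $\theta_y=O(|y|)$, and $0\le1-Q_y(\theta_y)\le Cy^2$. Put $\rho(y)=\sqrt a\,e^{a(Q_y(\theta_y)-1)}$. In $r_1$ we shift the segment $[-i/8,i/8]$ horizontally by $\theta_y$. No pole is met, and $\re Q_y\le1-c$ on the two horizontal sides. Laplace's method gives
$$
r_1=\rho(y)\Big\{\frac{(2\pi Q_y''(\theta_y))^{-1/2}}{(1-\theta_y(u-y))(1-\theta_y(v-y))}+O(a^{-1/2})\Big\}+O(ae^{-c_1a}),
$$
while \eqref{Phib} gives $|r_2|\le ae^{-c_1a}D(y)$. Here $c_1\in(0,1)$ does not depend on $\eta$. We reduce $\eta$ so that $\rho(y)\ge e^{-c_1a/2}$.

For real $v$ we bound $r$ from below by discarding the nonnegative terms $m=1,2$ in the proof of Theorem \ref{trans}. This replaces $e^{aQ}$ by $e^{aQ}-1-aQ$, where $Q=Q_y(ib)=i\tau G(z)$. The term $r_1$ changes by $O(a^2e^{-a})$. The term $r_2$ becomes $O(a^3e^{-c_1a})$, because
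$$
|e^{aQ}-1-aQ|\le a^2|Q|^2e^{a\re Q},\qquad|Q|\le C|\tau|,\qquad|z-u||z-v|\ge\tau^2 .
$$
Hence $r\ge c\rho$ for large $a$, which proves \eqref{low}. It follows that $\bar r\ge c\rho$. For complex $v$ we obtain
$$
|r|^2/\bar r\le C\bar r+Ca^2e^{-c_1a}D^2 .
$$
By \eqref{Db}, the part $|y|\le\eta$ of the integral satisfies \eqref{chi}.

Now let $y<-\eta$ and $y\ne u$; the case $y>\eta$ is symmetric. The numerator in \eqref{r1} is a compound Poisson characteristic function. For real $v>y$, $r(y|u,v)/a$ is therefore the density at zero of $\xi(v-y)+W$. Here $\xi$ is standard exponential, and $W$ is independent of $\xi$ with a bounded density $g$ which does not depend on $v$. Thus
$$
r(y|u,v)=\frac a{v-y}\int_0^\infty e^{-x/(v-y)}g(-x)\,dx .
$$
By analytic continuation this holds for all $v$ with $\re v>y$.

Let $|v|\le\eta/2$ and $v'\in[\frac14,\frac12]$. Then $v$ lies in the disc with diameter $[y,v']$, which means that $\re(v-y)^{-1}\ge(v'-y)^{-1}$. Also $|v-y|\ge\eta/2$. Hence $|r(y|u,v)|\le Cr(y|u,v')$. Averaging over $v'$, where $f\ge c$, gives $|r(y|u,v)|\le C\bar r(y|u)$. This part of the integral is at most $C$.
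\hfill$\square$

\subsection{The Fisher information}
Put $\psi=h/f$ on $[-\frac12,\frac12]$ and $\psi=0$ elsewhere. Then $|\psi|\le C$, $\int\psi f=0$ and $\int\psi^2f\le C/k$. Let $U$ be the sum of the values of $\psi$ at the velocities of the runs which meet $(0,n)$. This is the score for $\gamma$ when the whole path is observed. The Fisher information of the discrete sample is
$$
\mathcal I=\E\big(\E[U\mid Y_1,\ldots,Y_n]\big)^2 .
$$

\begin{theorem}\label{info}
There are constants $B\ge1$ and $c_2>0$ such that, for $a\ge a_0$,
\begin{align}
\mathcal I&\le Cne^{-2a}/k&&\text{if }k\ge Ba,\label{I1}\\
\mathcal I&\le Cna^3\big(e^{-c_2a/t_0^2}+t_0^{-k/2}\big)&&\text{for every }t_0\ge1.\label{I2}
\end{align}
\end{theorem}
\textbf{Proof.} \emph{Step 1: reduction to at most five intervals.} For $d=1,2,3$ let $U_d$ be the sum of the values of $\psi$ over the runs which begin in $(0,1)$ and end in $(d-1,d)$. Put
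$$
\mathbf Y=(Y_1,\ldots,Y_d),\qquad Z=(V(-1),Y_0),\qquad Z'=(Y_{d+1},V(d+1)),
$$
and $\bar U_d=\E[U_d\mid Z,\mathbf Y,Z']$. By the Markov property, $\bar U_d$ does not change if we also condition on all the other increments.

Every run meeting $(0,n)$ is either counted in the shift of some $U_d$ by an integer in $[-2,n-1]$, or contains an interval $[j,j+2]$ with $j$ an integer in $[-2,n]$. The expected number of runs of the second kind is at most $(n+3)e^{-2a}$. Their part of $U$ thus has second moment at most $Cne^{-2a}/k$. The shifts may also count runs which do not meet $(0,n)$, but these terms have zero conditional mean given the data. Jensen's inequality and Lemma \ref{dep}(i) yield
\begin{equation}\label{local}
\mathcal I\le Cn\Big(\frac{e^{-2a}}k+\sum_{d=1}^3\E\bar U_d^2\Big).
\end{equation}

\emph{Step 2: formulas for $\bar U_d$.} We take densities of $(V(0),\mathbf Y,V(d))$ with respect to $f(u)du\,d\mathbf y\,f(u')du'$, and write $\|\cdot\|_1$ for the corresponding $L^1$ norm. On the event that each of the $d$ intervals contains a Poisson event, the density is
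\begin{align*}
p_1&=r(y_1|u,u'),\qquad p_2=\int r(y_1|u,v)f(v)r(y_2|v,u')\,dv,\\
p_3&=\iint r(y_1|u,v)f(v)r(y_2|v,v')f(v')r(y_3|v',u')\,dv\,dv' .
\end{align*}
Let $q_d$ be the density of the signed measure $\E[U_d;(V(0),\mathbf Y,V(d))\in\cdot\,]$. Then $q_1=\partial_\gamma r$, and $q_2$ is obtained from $p_2$ by replacing the displayed factor $f$ with $h$. With $z=y_1+i\tau$,
\begin{align}
q_1&=-\frac{a^2}{2\pi}\int\frac{i\tau\,\Phi(z)H(z)}{(z-u)(z-u')}\,d\tau,\label{q1}\\
q_2&=q_{21}+q_{22},\qquad q_{21}=-\frac a{2\pi}\int\frac{\Phi(z)H(z)}{z-u}\,r(y_2|u',z)\,d\tau,\label{q2}\\
q_3&=e^{-a}h(y_2)\,r(y_1|u,y_2)\,r(y_3|u',y_2).\label{q3}
\end{align}
Here $q_{22}$ is $q_{21}$ with $(y_1,u)$ and $(y_2,u')$ interchanged. To obtain \eqref{q2}, insert \eqref{r2} twice and use
$$
\int\frac{h(v)\,dv}{(z_1-v)(z_2-v)}=\frac{H(z_1)}{z_2-z_1}+\frac{H(z_2)}{z_1-z_2}.
$$
All integrals converge absolutely when $y_1,y_2,u,u'$ are distinct.

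Let $\mu$ be the conditional law of $V(0)$ given $Z$, and $\mu'$ that of $V(d)$ given $Z'$. Write $\langle q\rangle=\iint q\,\mu(du)\mu'(du')$. Let $\mathfrak m$ be the product of the law of $Z$, of $d\mathbf y$ and of the law of $Z'$. By the Markov property and Bayes' formula, $\E[U_d;(Z,\mathbf Y,Z')\in\cdot\,]$ has $\mathfrak m$-density $\langle q_d\rangle$. For the same reason, the absolutely continuous part of the law of $(Z,\mathbf Y,Z')$ has a density $p^*\ge\langle p_d\rangle$. Thus $\bar U_d=\langle q_d\rangle/p^*$ on this part and $\bar U_d=0$ on the singular part.

Any decomposition $q_d=q'+q''$ gives a decomposition $\bar U_d=U'+U''$. At each point, $|\bar U_d|\le2|U'|$ or $|\bar U_d|\le2|U''|$. On the second set we use H\"older's inequality, with $\E|U''|\le\|q''\|_1$ and $\E\bar U_d^4\le\E U_d^4\le Ca^4$. We get
\begin{equation}\label{split}
\E\bar U_d^2\le4\int\frac{|\langle q'\rangle|^2}{\langle p_d\rangle}\,d\mathfrak m+Ca^{4/3}\|q''\|_1^{2/3}.
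\end{equation}

\emph{Step 3: proof of \eqref{I2}.} For $d=1,2$ and a Borel set $\Omega\subset\mathbb C$, let $q_d^\Omega$ be obtained by restricting the integrals defining $q_1,q_{21},q_{22}$ to $z\in\Omega$. By the Cauchy--Schwarz inequality, \eqref{Db} and $|\Phi|\le1$,
$$
\int\frac{f(u)\,du}{|z-u|}\le C|\tau|^{-1/2},\qquad\int_{-1}^1|r(y_2|u',z)|\,dy_2\le Ca|z-u'|^{-1/2}.
$$
Consequently
\begin{equation}\label{L1}
\|q_d^\Omega\|_1\le Ca^2\iint_{z\in\Omega,\ |y|\le1}|\Phi(z)H(z)|\,(1+|\tau|^{-1/2})\,dy\,d\tau .
\end{equation}
Take $\Omega=\mathbb C$ and split the integral at $|\tau|=t_0$. By \eqref{Hb} and \eqref{Phib}, $\|q_d\|_1\le Ca^2(e^{-ca/t_0^2}+t_0^{1-k})$. We apply \eqref{split} with $q'=0$. For $d=3$ we simply use $\E\bar U_3^2\le\E U_3^2\le Ce^{-a}$. Now \eqref{local} gives \eqref{I2}.

\emph{Step 4: the terms $d=1,2$ when $k\ge Ba$.} For large $B$, \eqref{Hb} and \eqref{Phib} give
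\begin{equation}\label{PH}
|\Phi(z)H(z)|\le Ce^{-a}(1+|\tau|)^{-k/2}\omega(y).
\end{equation}
In \eqref{split}, let $q'$ be the part of $q_d$ which comes from $|z|\le\eta/2$. By \eqref{L1} and \eqref{PH}, $\|q''\|_1\le Ca^2e^{-ck}$. The second term of \eqref{split} is then at most $Ce^{-2a}/k$, if $B$ is large.

For the first term put $\Theta(\tau)=1+1/(a|\tau|)$. We apply Lemma \ref{dep}(ii) to $g(v)=(z-v)^{-1}-G(z)$, for which $\int|g|^2f\le\pi L/|\tau|$. Since $|G|\le C$,
\begin{equation}\label{buffer}
\E\Big|\int\frac{\mu(du)}{z-u}\Big|^2\le C\Theta(\tau),
\end{equation}
and the same holds for $\mu'$. For $|z|\le\eta/2$, the Cauchy--Schwarz inequality and \eqref{chi} give
\begin{equation}\label{next}
\E\int\frac{|\int r(y_2|u',z)\mu'(du')|^2}{\int\bar r(y_2|u')\mu'(du')}\,dy_2\le C\Big(1+\frac1{a|\tau|^{1/2}}\Big)\le C\Theta(\tau)^{1/2}.
\end{equation}
The restricted terms $q_1'$ and $q_{21}'$ vanish unless $|y_1|\le\eta/2$. For such $y_1$, \eqref{low} gives
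$$
\langle p_1\rangle\ge ce^{-Cay_1^2},\qquad\langle p_2\rangle\ge ce^{-Cay_1^2}\int\bar r(y_2|u')\mu'(du').
$$
Fix $y_1$, and let $\|\cdot\|$ be the $L^2$ norm in the remaining variables of $\mathfrak m$. Under $\mathfrak m$ the measures $\mu$ and $\mu'$ are independent. Minkowski's inequality and \eqref{PH}--\eqref{next} therefore give
\begin{align*}
\big\|\langle q_1'\rangle\langle p_1\rangle^{-1/2}\big\|&\le Ce^{-a+Cay_1^2}\omega(y_1)\cdot a^2\int(1+|\tau|)^{-k/2}|\tau|\,\Theta(\tau)\,d\tau,\\
\big\|\langle q_{21}'\rangle\langle p_2\rangle^{-1/2}\big\|&\le Ce^{-a+Cay_1^2}\omega(y_1)\cdot a\int(1+|\tau|)^{-k/2}\Theta(\tau)^{3/4}\,d\tau .
\end{align*}
The factors after the dots are $O((a/k)^2+a/k)$ and $O(a/k+(a/k)^{1/4})$, so they are bounded. For large $B$,
\begin{equation}\label{om}
\int_{-1}^1e^{Cay^2}\omega(y)^2dy\le\int_{-1}^1\frac{dy}{(1+k|y|)^2}\le\frac2k .
\end{equation}
The term $q_{22}'$ is symmetric to $q_{21}'$. Hence $\E\bar U_d^2\le Ce^{-2a}/k$ for $d=1,2$.

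\emph{Step 5: the term $d=3$ when $k\ge Ba$.} The run counted in $U_3$ exists with probability at most $e^{-a}$. When it exists, its velocity is $Y_2$, and $V(0),Y_2,V(3)$ are independent with density $f$. Remove from $U_3$ the part where $|Y_2|>\eta/2$ or where $Y_2$ is within $e^{-a}$ of $V(0)$ or $V(3)$. For large $B$, this part has second moment at most
$$
Ce^{-a}\Big(\int_{|v|>\eta/2}h^2+e^{-a}\int h^2\Big)\le\frac{Ce^{-2a}}k .
$$
To the rest we apply \eqref{split} with $q''=0$, and we use $\langle q\rangle^2/\langle p\rangle\le\langle q^2/p\rangle$. By \eqref{low}, $p_3\ge ce^{-Cay_2^2}\bar r(y_1|u)\bar r(y_3|u')$. From \eqref{q3} and \eqref{chi} we obtain the bound
$$
Ce^{-2a}\int_{|y|\le\eta/2}e^{Cay^2}h(y)^2\Big\{\int_{|u-y|>e^{-a}}\Big(1+\frac1{a|u-y|}\Big)f(u)\,du\Big\}^2dy .
$$
The inner integral is at most $C$, so \eqref{om} gives $\E\bar U_3^2\le Ce^{-2a}/k$. With \eqref{local}, this proves \eqref{I1}.
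\hfill$\square$

\subsection{The lower bound}
\textbf{Proof of the lower bound in Theorem \ref{main}.} For a bounded function $F$ of the data, $\partial_\gamma\E F=\E[FU]$. The total variation distance between the laws of the data under $f_0$ and $f_\gamma$ is thus at most $\gamma\sup\sqrt{\mathcal I}$, the supremum being taken along the segment. Suppose that
\begin{equation}\label{goal}
\sup\mathcal I\le Ck^{2s}\quad\text{for some admissible }k\le C\kappa .
\end{equation}
For $\gamma=\varepsilon k^{-s}$ with a small constant $\varepsilon$, the distance is then at most $\frac12$, whereas $f_\gamma(0)-f_0(0)=\gamma/\pi$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) gives $R(n,a)\ge c\gamma\ge c\kappa^{-s}$.

To prove \eqref{goal}, choose a large constant $C_1$, then a large constant $C_2$. Let $k$ be a multiple of $4$ in $[C_2\kappa,2C_2\kappa]$. There are three cases.

If $a\le a_0$, then $\mathcal I\le\E U^2\le C(1+na)/k\le C(1+N)/k\le Ck^{2s}$.

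If $a_0\le a\le C_1\log n$, then $K\ge a/(C_1\log(2+C_1))$, so $k\ge Ba$. By \eqref{I1}, $\mathcal I\le CN/k\le Ck^{2s}$.

Finally, let $a\ge a_0$ and $x=a/\log n\ge C_1$. Put $t_0^2=c_2a/\log(na^3)$. For large $C_1$ we have
$$
\log(na^3)\le4\log n+3\log x\le4\sqrt x\log n,
$$
and hence $t_0\ge x^{1/8}$. It follows that $\log(na^3)/\log t_0\le C(1+K)\le k/2$. Both terms in the bracket of \eqref{I2} are then at most $1/(na^3)$, and $\mathcal I\le C$.
\hfill$\square$

\section{The speed of the standard and geometric telegraph process}\label{sec4}
Let now $\nu=\frac12(\delta_{-1}+\delta_1)$, so that $X$ is the standard telegraph process with reversal rate $\lambda/2$. Consider
$$
S(t)=S(0)\exp\{\alpha t+\sigma X(t)\},
$$
where $\alpha$, $\sigma>0$ and $\lambda$ are unrelated unknown parameters. For $\alpha=0$, observing $S$ amounts to observing a telegraph process with unknown speed $\sigma$. The log-returns divided by $\Delta$ are $\alpha+\sigma Y_i$. From their sample autocovariances we form
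$$
\hat a=1+\frac{\hat\Gamma_0}{2\hat\Gamma_1},\qquad\hat\sigma^2=\hat a^2\hat\Gamma_1 .
$$

\begin{theorem}\label{geo}
Let $a=\lambda\Delta\ge1$.

(i) If $a\to\infty$ and $a/\sqrt n\to0$, then $\hat a/a$ and $\hat\sigma^2/\sigma^2$ are both $1+O_P(a/\sqrt n+e^{-a})$.

(ii) Let $W$ be a standard Brownian motion. The laws of $S(t)$ and of $S(0)\exp\{\alpha t+\sigma\sqrt{2/\lambda}\,W(t)\}$, observed at $t=\Delta,\ldots,n\Delta$, are at total variation distance at most $C\sqrt n/a$, where $C$ is absolute.
\end{theorem}
\textbf{Proof.} We may take $\alpha=0$ and $\sigma=1$. Lemma \ref{mgf} gives $\E e^{awY_1}\le Ce^{Caw^2}$ for real $|w|\le w_1$. Hence $\E Y_1^4\le C/a^2$ and $P(|Y_1|>a^{-1/4})\le Ce^{-c\sqrt a}$. By Lemma \ref{dep}(i), $\hat\Gamma_j-\Gamma_j=O_P(1/(a\sqrt n))$, and (i) follows from \eqref{cov}.

For (ii) we may assume that $a$ is large. Put
$$
g(y)=\E[V(0)\mid Y_1=y],\qquad\pi_i=\E[V(i-1)\mid Y_1,\ldots,Y_{i-1}].
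$$
Given $V(i-1)=\pm1$, the law of $Y_i$ has density $1\pm g$ with respect to its marginal law. Given the previous increments, it therefore has density $1+\pi_ig$. By Lemma \ref{dep}(ii) and the Markov property, $\E g(Y_1)^2$ and $\E\pi_i^2$ are at most $2/a$. The Kullback--Leibler divergence of the joint law from the product of its marginals is thus at most
$$
\sum_{i=1}^n\E\pi_i^2\ \E g(Y_1)^2\le\frac{4n}{a^2}.
$$

On $(-1,1)$ the marginal density is (Orsingher, 1990)
$$
p(y)=\frac a4e^{-a/2}\Big\{I_0(x)+\frac{I_1(x)}{\sqrt{1-y^2}}\Big\},\qquad x=\frac a2\sqrt{1-y^2}.
$$
The modified Bessel functions satisfy $I_j(x)=e^x(2\pi x)^{-1/2}(1+O(1/x))$. For $|y|\le a^{-1/4}$, the ratio of $p$ to the centered normal density with variance $2/a$ is therefore $1+O(ay^4+y^2+1/a)$. Both laws give mass $O(e^{-c\sqrt a})$ to the remaining set. Their squared Hellinger distance is then $O(a^{-2})$, and that of their $n$-fold products is $O(n/a^2)$. Pinsker's inequality and the triangle inequality give (ii).
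\hfill$\square$

\medskip
The pairs $(\sigma,\lambda)$ and $(2\sigma,4\lambda)$ lead to the same Brownian model. When $a/\sqrt n\to\infty$, neither $\sigma$ nor $\lambda$ can therefore be estimated with vanishing relative error, and no test distinguishes the geometric telegraph process from geometric Brownian motion.

\section{Conclusions}
We have determined how much of a motion with finite velocity survives discrete observation. The velocity density can be recovered at a polynomial rate up to $\lambda\Delta=\frac12\log n$, and at a slower explicit rate as long as $\lambda\Delta=n^{o(1)}$. In the two-valued model the speed remains visible up to $\lambda\Delta\approx\sqrt n$, after which the data are those of a diffusion.

These results concern exact observations and known smoothness, and they do not identify the best constants. Measurement errors destroy the repeated increments, so the polynomial regime would then need another estimator; the lower bounds remain valid under independent noise. It would also be of interest to know whether the same rates can be reached from the marginal law of the increments alone, as in the approximate likelihood of De Gregorio and Iacus (2006).

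\end{document}
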